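# NEARLY SINGULAR LANCZOS MATRICES AND THE FAILURE OF THE BAKER–GAMMEL–WILLS CONJECTURE FOR FUNCTIONS MEROMORPHIC IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite step biconjugate gradient method steps over the singular tridiagonal matrices of the Lanczos process. We show that steps of arbitrary length cannot always avoid the nearly singular ones. For every small $\epsilon>0$ we construct a compact operator $K$ on a complex Hilbert space, with $\|K\|<\epsilon$, and a starting vector for which the Lanczos process for $I-K$ never breaks down, yet all but finitely many of its tridiagonal matrices have an eigenvalue of modulus less than $\epsilon$. The inf-sup constants in the Hilbert norm tend to zero along the full sequence. The example comes from a function, meromorphic in the plane and holomorphic in the unit disc, whose diagonal Padé approximants of all large orders have a pole of modulus less than $\epsilon$. Thus the Baker–Gammel–Wills conjecture fails for functions meromorphic in the plane, and it cannot be restored by shrinking the disc by a fixed factor.

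**Key words.** Biconjugate gradients, composite steps, Padé approximants, spurious poles, Toda lattice.

**AMS(MOS) subject classifications.** 65F10, 41A21, 47B36, 37K10

**1. Introduction.** This paper concerns the biconjugate gradient method for

$$Ax=r_0,\qquad A=I-K, \tag{1}$$

where $K$ is a compact operator of small norm on a complex Hilbert space. We use no preconditioner, take the left starting vector equal to $r_0$, and assume exact arithmetic. The $k$th iterate is the Petrov–Galerkin approximation with trial and test spaces

$$\mathcal V_k=\operatorname{span}(r_0,\dots,A^{k-1}r_0),\qquad \mathcal W_k=\operatorname{span}(r_0,\dots,(A^*)^{k-1}r_0).$$

If the Lanczos process does not break down, this iterate exists exactly when the $k\times k$ tridiagonal Lanczos matrix $T_k$ is nonsingular.

The composite step method of Bank and Chan [2] rests on the fact that $T_k$ and $T_{k+1}$ are never both singular. They prove that the retained iterates are quasi-optimal, provided that the inf-sup constants

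$$\delta_k=\inf_{0\ne v\in\mathcal V_k}\ \sup_{0\ne w\in\mathcal W_k}\frac{|\langle Av,w\rangle|}{|||v|||_r\,|||w|||_\ell} \tag{2}$$

stay away from zero on the retained steps. They obtain $\delta_k=1$ with norms built from the Lanczos vectors and pivots. For norms fixed in advance the condition remains a hypothesis, and it suggests a question. *If composite steps of any length are allowed, can one always step over the nearly singular $T_k$, as one steps over the singular ones?* For invertible symmetric matrices, steps of length two suffice [9].

We show that the answer is no, even for (1). In Theorem 7.1, $\|K\|<\epsilon$ and no breakdown occurs, but every $T_k$ from some index on has an eigenvalue of modulus less than $\epsilon$. In the Hilbert norm, $\delta_k\to0$. No selection of steps therefore satisfies the hypothesis in that norm.

The eigenvalues of $I-T_k$ are the poles of a diagonal Padé approximant [10], so our question is tied to the conjecture of Baker, Gammel and Wills [1]. This asserted that, for a function meromorphic in the unit disc and holomorphic at $0$, a subsequence of the diagonal approximants converges locally uniformly away from the poles. Lubinsky [12] disproved it with a function having the unit circle as a natural boundary. His example fails in the disc of radius $0.46$, and he notes that his family cannot reach radii below $1/4$. Buslaev [4] gave an algebraic counterexample with branch points.

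For functions meromorphic in the whole plane, the approximants converge in capacity [15]. A subsequence may diverge [16], while the conjecture holds for entire functions whose coefficients decrease fast enough [11]. To our knowledge, it has not been known whether the conjecture holds for all functions meromorphic in the plane, or in a smaller disc of absolute radius. Corollary 6.3 answers both questions negatively.

In section 2 we show that the Toda flow acts locally on tridiagonal matrices, also at complex times. The determinant used there, and its dependence on local limits, appear in Breuer and Duits [3, Theorem 2.4]. In section 3 we study periodic matrices that the flow carries to a constant one. These have the spectrum of a constant matrix. Matrices with such spectra are discrete analogues of Gasymov's potentials [7] and were studied by Papanicolaou [14]. Our function space follows Duchon and Robert's treatment of vortex sheets [5].

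Section 4 contains the main construction. We flow a periodic matrix until it is almost constant, superimpose a slow modulation, and flow back. Repeating this produces a matrix with very small spectrum which, near every index, resembles a matrix with much larger spectrum. The modulations are chosen in the way that Forstnerič and Globevnik [6] push the boundary of an analytic disc outwards. In section 5 we join such matrices to obtain a meromorphic function. In section 6 a polynomial mapping, in the sense of [8], and a weight force a spurious pole at every large index. Section 7 returns to (1).

The examples are complex, and the meromorphic function is not shown to be entire. We do not claim that the biconjugate gradient iterates diverge.

**2. Tridiagonal Matrices and the Toda Flow.** In this section we fix notation and prove the locality of the flow.

A *string* is a bounded pair of complex sequences $w=(a_j,b_j)_{j\in\mathbb Z}$. It represents the tridiagonal matrix $J$ with $J_{j,j-1}=b_j$, $J_{jj}=a_j$ and $J_{j,j+1}=1$. We write $\|w\|_\infty=\sup_j\max(|a_j|,|b_j|)$, and $w^{[k]}=(a_{j+k},b_{j+k})$ for the shifts. Convergence of strings is entrywise, with metric

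$$\operatorname{dist}(w,w')=\sum_j2^{-|j|}\min(1,|a_j-a_j'|+|b_j-b_j'|).$$

Near infinity each string defines the functions

$$m^-(z)=\cfrac1{z-a_{-1}-\cfrac{b_{-1}}{z-a_{-2}-\cdots}},\qquad m^+(z)=\cfrac{b_0}{z-a_0-\cfrac{b_1}{z-a_1-\cdots}}.$$

Apart from the factor $b_0$, these are corner entries of the resolvents of the two halves of $J$. If $\|w\|_\infty\le5$, they are holomorphic in $|z|>11$, depend continuously on $w$, and satisfy $|m^-|\le1/(|z|-11)$.

A string is *one-sided* if $a_j=0$ for $j<0$, $b_j=0$ for $j\le0$, and $b_j\ne0$ for $j\ge1$. We then set

$$f_w(z)=((z-J)^{-1})_{00}=\sum_{m\ge0}L(z^m)z^{-m-1},$$

which defines a linear functional $L$. The polynomials given by $Q_{-1}=0$, $Q_0=1$ and $Q_{j+1}=(z-a_j)Q_j-b_jQ_{j-1}$ satisfy $L(Q_iQ_j)=\delta_{ij}b_1\cdots b_j$. Let $P_j$ be the polynomial part of $Q_jf_w$, and put

$$R_j=Q_jf_w-P_j=b_1\cdots b_j\,z^{-j-1}+\cdots.$$

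For $j\ge1$, the expression $P_jQ_{j-1}-P_{j-1}Q_j$ is a nonzero constant, and the functions of $w^{[j]}$ are

$$m^-=Q_{j-1}/Q_j,\qquad m^+=R_j/R_{j-1}. \tag{3}$$

The Toda equations are

$$\dot a_j=b_{j+1}-b_j,\qquad \dot b_j=b_j(a_j-a_{j-1}). \tag{4}$$

LEMMA 2.1. *For each string $w$ there are entire functions $\vartheta_k$, with $\vartheta_k(0)=1$ and $\vartheta_k'(0)=0$, such that*

$$a_k(t)=a_k+\Bigl(\log\frac{\vartheta_{k+1}}{\vartheta_k}\Bigr)',\qquad b_k(t)=(\log\vartheta_k)''$$

*solve (4) with initial value $w$. On bounded sets of strings, $\vartheta_k$ depends continuously on $w$, locally uniformly in $t$.*

*Proof.* First let $w$ be one-sided, and let $H_k(t)$ be the Hankel determinant of order $k$ of the functional $L(e^{tz}\,\cdot)$. The recurrence coefficients of this functional are given by the classical formulas

$$a_k(t)=(\log (H_{k+1}/H_k))',\qquad b_k(t)=H_{k+1}H_{k-1}/H_k^2=(\log H_k)'',$$

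and hence solve (4); compare [13]. Put $\vartheta_k=1$ for $k\le0$. For $k\ge1$, let $\Pi$ project onto the indices $0,\dots,k-1$, and put

$$\vartheta_k(t)=e^{-t(a_0+\dots+a_{k-1})}\frac{H_k(t)}{H_k(0)}=\det\bigl(e^{-t\Pi J\Pi}\,\Pi e^{tJ}\Pi\bigr).$$

Let $J'$ be $J$ with $b_k$ replaced by zero. Then $\Pi e^{tJ'}\Pi=e^{t\Pi J\Pi}$ on the range of $\Pi$, and $J-J'$ has rank one. With $M=1+2\|w\|_\infty$, Duhamel's formula bounds the trace norm of $e^{tJ}-e^{tJ'}$ by $M|t|e^{M|t|}$. Therefore

$$|\vartheta_k(t)|\le\exp\bigl(M|t|e^{2M|t|}\bigr), \tag{5}$$

independently of $k$.

By (4), each Taylor coefficient of $\vartheta_k$ is a fixed polynomial in finitely many entries of $w^{[k]}$. Every string is a bounded limit of shifts of one-sided strings. Vitali's theorem and (5) now give both existence and continuity. □

We denote the solution by $\Phi_tw$ and call it *defined* if all its entries are finite. This is equivalent to $\vartheta_k(t)\ne0$ for all $k$, since a zero of $\vartheta_k$ is a pole of $b_k$. We use the following consequences.

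(P1) If $w_n\to w$ boundedly and $\Phi_tw$ is defined, then each entry of $\Phi_tw_n$ is finite for large $n$ and converges to the corresponding entry of $\Phi_tw$.

(P2) The flow commutes with shifts, and $\Phi_{t'}\Phi_tw=\Phi_{t'+t}w$ whenever $\Phi_tw$ is defined and bounded. For $\Lambda_{\alpha,\beta}(a_j,b_j)=(\alpha+\beta a_j,\beta^2b_j)$ we have $\Phi_t\Lambda_{\alpha,\beta}=\Lambda_{\alpha,\beta}\Phi_{\beta t}$. These identities follow by comparing Taylor series.

(P3) If $w$ is one-sided and $\Phi_tw$ is defined and bounded, then $\Phi_tw$ is one-sided. Its function is the part of $e^{tz}f_w(z)/L(e^{tz})$ with negative powers of $z$.

(P4) For a string of period $p$, let $M_j=\begin{pmatrix}z-a_j&-b_j\\1&0\end{pmatrix}$ and $M=M_{p-1}\cdots M_0$. The *discriminant* $(\operatorname{tr}M)^2-4\det M$ is unchanged by shifts and by the flow. Indeed, $\dot M_j=U_{j+1}M_j-M_jU_j$ with $U_j=\begin{pmatrix}0&-b_j\\1&a_{j-1}-z\end{pmatrix}$.

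**3. Periodic Solutions That Decay.** In this section we describe periodic strings that flow to a constant string, and their behavior under slow modulation. With $b_j=-e^{\rho_j}$, equations (4) give

$$\dot\rho_j=a_j-a_{j-1},\qquad \ddot\rho_j+e^{\rho_{j+1}}-2e^{\rho_j}+e^{\rho_{j-1}}=0. \tag{6}$$

For small $\rho$ the second equation is elliptic. We solve its Dirichlet problem on $t\ge0$.

Let $\mathcal A$ be the algebra of absolutely convergent Fourier series on $\mathbb Z_p$, on the circle $\mathbb T$, or on $\mathbb Z_p\times\mathbb T$, with norm $\|h\|=\sum_\gamma|\hat h_\gamma|$. Let $\mathcal X$ be the algebra of series with coefficients in $C[0,\infty]$, with norm $\sum_\gamma\sup_t|\hat\rho_\gamma(t)|$. Mean values are written $\langle h\rangle$.

Put $N(\rho)=e^\rho-1-\rho$ and, for $\kappa\ge0$,

$$G_\kappa g(t)=\frac\kappa2\int_0^\infty\bigl(e^{-\kappa|t-\tau|}-e^{-\kappa(t+\tau)}\bigr)g(\tau)\,d\tau,\qquad I_\kappa g=\kappa\int_0^\infty e^{-\kappa\tau}g(\tau)\,d\tau,$$

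with $G_0=I_0=0$. Both operators have norm at most one and are norm continuous in $\kappa>0$. Their kernels are bounded by $\kappa$, so

$$G_\kappa g\to0\ \text{uniformly and}\ I_\kappa g\to0\quad\text{as }\kappa\to0,\ \text{if }g(\infty)=0. \tag{7}$$

Assign to each character $\gamma$ numbers $\kappa_\gamma\ge0$ and $|\nu_\gamma|\le1$, so that the characters with $\kappa_\gamma=0$ form a group. Consider the equation

$$\hat\rho_\gamma(t)=e^{-\kappa_\gamma t}\hat h_\gamma-G_{\kappa_\gamma}\widehat{N(\rho)}_\gamma(t), \tag{8}$$

and define $\mathcal H(h)\in\mathcal A$ from its solution by

$$\widehat{\mathcal H(h)}_\gamma=-\nu_\gamma\bigl(\hat h_\gamma+I_{\kappa_\gamma}\widehat{N(\rho)}_\gamma\bigr). \tag{9}$$

On $\mathbb Z_p$ and $\mathbb T$ we always use, respectively,

$$\kappa=|1-e^{-i\xi}|,\quad\nu=\kappa/(1-e^{-i\xi})\qquad\text{for the character }e^{i\xi j}, \tag{10}$$

$$\kappa=|m|,\quad\nu=-i\operatorname{sgn}m\qquad\text{for the character }e^{imx}, \tag{11}$$

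with $\nu=0$ when $\kappa=0$.

LEMMA 3.1. *If $\|h\|<1/10$, then (8) has a unique solution with $\|\rho\|\le1/5$. The maps $h\mapsto\rho$ and $h\mapsto\mathcal H(h)$ are holomorphic, vanish at zero, and have Lipschitz constant $4/3$. Moreover $\|N(\rho)\|\le\|h\|/3$, and $\hat\rho_\gamma(\infty)=0$ whenever $\kappa_\gamma>0$.*

*Proof.* On the ball of radius $1/5$, the map $N$ has Lipschitz constant $e^{1/5}-1<1/4$. Hence (8) is a contraction of that ball, and the estimates follow. The iterates are holomorphic in $h$ and converge uniformly. The last property defines a closed subalgebra, which the iteration preserves. □

For $h$ on $\mathbb Z_p$, define the periodic string

$$V(h)=(\mathcal H(h)_j,\,-e^{h_j}).$$

Let $\mathcal B_p$ be the set of such $h$ with $\|h\|<1/10$ and $\langle h\rangle=0$.

LEMMA 3.2. *(a) For each compact set in $\mathcal B_p$ there is $t_1$ such that, for $h$ near this set and $|\arg(t-t_1)|<\pi/4$,*

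$$\Phi_tV(h)=V(\varphi(h,t)).$$

*Here $\varphi$ is holomorphic, takes values in $\mathcal B_p$, and tends to zero uniformly as $|t|\to\infty$.*

*(b) If $h\in\mathcal B_p$ is small enough, depending only on $p$, then $\Lambda_{0,e^{\zeta/2}}V(h)=V(\zeta+h)$ for all complex $|\zeta|\le1/50$.*

*Proof.* Equation (8) characterizes the bounded solutions of the second equation in (6) with $\rho(0)=h$. The first equation and the condition $\langle a\rangle=0$ then determine $a$, and the pair solves (4). Differentiating (8) at zero gives $a(0)=\mathcal H(h)$. Thus $\Phi_tV(h)$, for $t\ge0$, is the only $p$-periodic solution with $\langle a\rangle=0$, $\rho(0)=h$ and $\|\rho\|\le1/5$.

Let $h\in\mathcal B_p$. By this uniqueness, $\Phi_tV(h)=V(\rho(t))$ whenever $\|\rho(t)\|<1/10$. So the Toda vector field is tangent to the complex manifold $V(\mathcal B_p)$. In the coordinate $h$ it is a holomorphic system

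$$\frac{d}{dt}\hat h_\gamma=-\kappa_\gamma\hat h_\gamma+O(\|h\|^2),$$

with all $\kappa_\gamma>0$. In a small Euclidean ball its solutions decrease exponentially, uniformly along the rays $|\arg t|\le\pi/4$. By Lemma 3.1 every real trajectory enters this ball, and by compactness one time $t_1$ serves for the given set. This proves (a).

By (P2), the solution starting at $\Lambda_{0,e^{\zeta/2}}V(h)$ has $\rho(t)=\zeta+\varphi(h,e^{\zeta/2}t)$ when $h$ is small. Its norm is less than $1/10$, and uniqueness gives (b). □

The next theorem says that fast and slow oscillations can be prescribed together.

THEOREM 3.3. *Let $h_n\to h$ in $\mathcal A$ on $\mathbb Z_p\times\mathbb T$, where $\|h\|<1/10$ and $n\to\infty$ through multiples of $p$. Let $u(x)$ be the mean of $h(\cdot,x)$. Put $x_j=2\pi j/n$, and define $h_n^\flat$ on $\mathbb Z_n$ by $h_n^\flat(j)=h_n(j,x_j)$. Then*

$$\sup_j\bigl|\mathcal H(h_n^\flat)_j-\mathcal H(h(\cdot,x_j))_j-\mathcal H(u)(x_j)\bigr|\to0.$$

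*Proof.* By the Lipschitz bound we may assume $h_n=h$. Put $\varepsilon=2\pi/n$. Give the character $e^{2\pi irj/p+imx}$ the numbers (10) with $\xi=2\pi r/p+\varepsilon m$, and let $\rho_n$ solve (8). Restriction to $x=x_j$ is an algebra homomorphism of norm one that respects (8) and (9). It therefore carries $\rho_n$ to the solution for $h^\flat_n$.

Let $\rho^f$ be the solution obtained with $\varepsilon=0$. For the same reason, $\rho^f(\cdot,x)$ is the solution on $\mathbb Z_p$ with data $h(\cdot,x)$. The difference $F=\rho^f-u$ has no modes with $r=0$, and $F(\infty)=0$. Let $\rho^c$ be the solution on $\mathbb T$ with data $u$. We compare $\rho_n$ with

$$\tilde\rho_n(t)=\rho^c(\varepsilon t)+F(t).$$

Since $\|F\|=\|\rho^f\|-\|u\|$, we have $\|\tilde\rho_n\|\le\frac53\|h\|<\frac15$.

Put $g=N(\rho^f)-N(u)$, so that $g(\infty)=0$. Then

$$N(\tilde\rho_n)(t)=N(\rho^c)(\varepsilon t)+g(t)+\bigl(e^{\rho^c(\varepsilon t)}-e^u\bigr)\bigl(e^{F(t)}-1\bigr).$$

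The last product tends to zero in $\mathcal X$. Indeed, its second factor is small on $[t',\infty]$ for large $t'$, and its first factor tends to zero on $[0,t']$.

Insert the other two terms in (8), one mode at a time.

- If $r\ne0$, only $g$ contributes, and its coefficient is that of $N(\rho^f)$. The numbers $\kappa,\nu$ tend to their values for $\varepsilon=0$, with $\kappa>0$.
- If $r=0$ and $m\ne0$, then $\kappa/\varepsilon\to|m|$ and $\nu\to-i\operatorname{sgn}m$. The contribution of $g$ disappears by (7). After rescaling time, the remaining terms converge to the equation for $\rho^c$.
- If $r=m=0$, the equation holds exactly.

By dominated convergence, the residual of $\tilde\rho_n$ tends to zero in $\mathcal X$. Since (8) is a contraction, $\rho_n-\tilde\rho_n\to0$. The same three cases in (9) give the assertion. □

**4. Repeated Modulation.** In this section we construct periodic strings with small spectrum which stay out of a prescribed set at every index.

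A *stable family* on a compact parameter set is a family of strings $\Phi_{-t_0}V(h)$. Here $p$ and $t_0\ge0$ are fixed, $h\in\mathcal B_p$ depends continuously on the parameter, and the flow is defined for every parameter value. Let $w$ belong to such a family and let $\beta\ne0$. By (P4) and Lemma 3.2, $\Lambda_{\alpha,\beta}w$ has the discriminant of the constant string $(\alpha,-\beta^2)$. In particular, the discriminant has simple zeros at $\alpha\pm2i\beta$. All its entries $b_j$ are nonzero, since their product over a period is conserved.

We call $s=(\alpha,\beta)\in\mathbb C^2$ a *state*, write $\Lambda_s=\Lambda_{\alpha,\beta}$, and put

$$|s|=\max|\alpha\pm2i\beta|,\qquad S=\{|s|\le3\},\qquad \Psi(s)=|\beta|^2e^{|\alpha|^2/100}.$$

On $S$ we have $|\alpha|\le3$, $|\beta|\le3/2$ and $\Psi<3$. The next lemma gives slow modulations that increase $\Psi$ at all phases simultaneously.

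LEMMA 4.1. *There is a continuous map $(s,\mu)\mapsto u$ from $S\times[0,1]$ to $\mathcal A$ on $\mathbb T$, with $\langle u\rangle=0$, $\|u\|\le1/50$, and $u=0$ for $\mu=0$, such that the states*

$$s_\mu(x)=\bigl(\alpha+\beta v(x),\ \beta e^{u(x)/2}\bigr),\qquad v=\mathcal H(u),$$

*lie in $S$ and satisfy $\Psi(s_\mu(x))\ge\Psi(s)$. Moreover, for an absolute constant $c>0$,*

$$\Psi(s_1(x))\ge\Psi(s)e^{c\Psi(s)}\qquad\text{if }|s|\le1. \tag{12}$$

*Proof.* Put $\sigma=\mu(3-|s|)/300\le1/100$, and solve

$$u=i\sigma\cos x-\frac1{100}\Bigl(|\alpha+\beta v|^2-\bigl\langle|\alpha+\beta v|^2\bigr\rangle\Bigr),\qquad v=\mathcal H(u).$$

On the ball $\|u\|\le1/50$, the Lipschitz constant of the right side is at most

$$\frac1{100}\cdot2|\beta|\bigl(|\alpha|+|\beta|\sup\|v\|\bigr)\cdot\frac43<\frac12.$$

Its value at zero has norm $\sigma$. Hence there is a unique solution in the ball. It is continuous in $(s,\mu)$ and satisfies $\|u\|\le2\sigma$. It follows that $|s_\mu(x)-s|\le8\sigma\le3-|s|$, so $s_\mu(x)\in S$.

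Taking real parts and using $\langle v\rangle=0$, we find

$$\Psi(s_\mu(x))=\Psi(s)\exp\bigl(|\beta|^2\langle|v|^2\rangle/100\bigr).$$

If $\sigma>0$, then $u\ne0$, and $\|v\|\ge\frac23\|u\|$ by (9) and Lemma 3.1. Thus $\langle|v|^2\rangle$ has a positive minimum on the compact set $|s|\le1$, $\mu=1$. Since $|\beta|^2\ge\Psi(s)/2$, this proves (12). □

THEOREM 4.2. *Let $w(s)$ be a stable family on $S$, and let $\eta>0$. There is a stable family $w'(s,\mu)$ on $S\times[0,1]$, with $w'(s,0)=w(s)$, such that every shift of $\Lambda_sw'(s,\mu)$ lies within $\eta$ of a shift of $\Lambda_{s_\mu(x)}w(s_\mu(x))$ for some $x$.*

*Proof.* Write $w(s)=\Phi_{-t_0}V(h(s))$, with period $p$. Let $g(x)$ be a Fejér mean of $x\mapsto h(s_\mu(x))$, of a degree independent of $(s,\mu)$. Its values lie in the convex hull of $h(S)$, a compact subset of $\mathcal B_p$. Put

$$y(x)=\Lambda_{v(x),e^{u(x)/2}}\,\Phi_{-t_0}V(g(x)).$$

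We fix the degree so large that $y(x)$ is defined and all entries of $\Lambda_sy(x)$ are within $\eta/12$ of those of $\Lambda_{s_\mu(x)}w(s_\mu(x))$, for all $s,\mu,x$.

For large real $t$, (P2) and Lemma 3.2 give

$$\Phi_ty(x)=\Lambda_{v(x),1}V(h^*(\cdot,x)),\qquad h^*(\cdot,x)=u(x)+\varphi\bigl(g(x),\,te^{u(x)/2}-t_0\bigr). \tag{13}$$

We claim that $h^*-u$ tends to zero in $\mathcal A$ on $\mathbb Z_p\times\mathbb T$ as $t\to\infty$, uniformly in $(s,\mu)$. For $|\zeta|\le1/2$, expand

$$\varphi(g,\,te^{\zeta/2}-t_0)=\sum_{l\ge0}\varphi_l(g)\zeta^l.$$

By Lemma 3.2 and Cauchy's estimates, $\varphi_l$ and its first derivatives are bounded by $o(1)2^l$ on the convex hull. Since $g$ is a bounded trigonometric polynomial of fixed degree, $\varphi_l\circ g$ has $C^1$ norm $o(1)2^l$, and hence norm $o(1)2^l$ in $\mathcal A$. Substituting $\zeta=u$, with $\|u\|\le1/50$, proves the claim. The same series shows that $h^*$ depends continuously on $(s,\mu)$ in $\mathcal A$.

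Fix $t$ so large that (13) holds and $\|h^*\|<1/20$. The mean of $h^*(\cdot,x)$ is $u(x)$. For a multiple $n$ of $p$, let $h'_n(s,\mu)\in\mathcal B_n$ be the sequence $h^*(j,2\pi j/n)$ minus its mean. This mean tends to zero uniformly in $(s,\mu)$. Define

$$w'(s,\mu)=\Phi_{-t}V(h_n'(s,\mu)).$$

We show that every large $n$ will do. Take any sequences $n\to\infty$, $(s_n,\mu_n)$ and $k_n$. After passing to a subsequence, $(s_n,\mu_n)\to(s,\mu)$, $k_n\equiv k\pmod p$, and $2\pi k_n/n\to x$ in $\mathbb T$. Theorem 3.3 and (13) give

$$V(h_n'(s_n,\mu_n))^{[k_n]}\to\bigl(\Phi_ty(x)\bigr)^{[k]},$$

and these strings are uniformly bounded. By (P1), the entries of $w'(s_n,\mu_n)^{[k_n]}$ are eventually finite and converge to those of $y(x)^{[k]}$. Since the sequences were arbitrary, for large $n$ the family $w'$ is defined everywhere and has the stated approximation property.

For $\mu=0$ we have $u=v=0$ and $g=h(s)$. Then $h'_n=\varphi(h(s),t-t_0)$ has period $p$, and $w'(s,0)=w(s)$. □

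Call a closed set $\mathcal E$ of strings *exceptional* if it contains no periodic string with all $b_j\ne0$ whose discriminant, for some period, has a simple zero in $|z|>1$. A string *avoids* $\mathcal E$ if none of its shifts lies in $\mathcal E$.

THEOREM 4.3. *Let $\mathcal E$ be exceptional and $0<\beta_0\le1/2$. There are positive numbers $\beta_0\ge\beta_1\ge\cdots\to0$ and paths*

$$W_d(\tau)=\Lambda_{0,\beta_d(\tau)}\tilde w_d(\tau),\qquad0\le\tau\le1,\quad d=0,1,\dots,$$

*where $\tilde w_d$ is a stable family and $\beta_d(\tau)$ is continuous and nonincreasing from $\beta_d$ to $\beta_{d+1}$. They satisfy*

$$W_0(0)=(0,-\beta_0^2),\qquad W_d(1)=W_{d+1}(0),\qquad\|W_d(\tau)\|_\infty\le4,$$

*and for all large $d$ every $W_d(\tau)$ avoids $\mathcal E$.*

*Proof.* Define $\psi_0=3$ and $\psi_{d+1}e^{c\psi_{d+1}}=\psi_d$. Then $\psi_d$ decreases to zero. We construct stable families $w_d$ on $S$ such that

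$$\Lambda_sw_d(s)\ \text{avoids }\mathcal E\quad\text{if }\Psi(s)\ge\psi_d. \tag{14}$$

For $d=0$ the condition is empty, and we take $w_0=(0,-1)$.

Given $w_d$, the shifts of the strings in (14) form a compact set disjoint from $\mathcal E$. Apply Theorem 4.2 with $\eta$ smaller than both the distance between these sets and $2^{-d-1}$. Call the result $w_d'$, and put $w_{d+1}(s)=w_d'(s,1)$.

Suppose $\Psi(s)\ge\psi_{d+1}$. If $|s|\le1$, then $\Psi(s_1(x))\ge\psi_d$ by (12), so $\Lambda_sw_{d+1}(s)$ avoids $\mathcal E$ by the choice of $\eta$. If $|s|>1$, it avoids $\mathcal E$ because its discriminant has a simple zero outside the unit disc. This proves (14) for $d+1$.

Since $\Psi(s_\mu(x))\ge\Psi(s)$, the string $\Lambda_sw_d'(s,\mu)$ also avoids $\mathcal E$ for every $\mu$ when $\Psi(s)\ge\psi_d$. The entries of all the strings $\Lambda_sw_d'(s,\mu)$ are bounded by $3+\sum_d2^{-d-1}=4$.

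Put $\beta_d=\min(\beta_0,\sqrt{\psi_d})$. The path $W_d$ consists of the strings $\Lambda_sw_d'(s,\mu)$ with $s=(0,\beta)$. First $\mu$ runs from $0$ to $1$ with $\beta=\beta_d$. Then $\beta$ runs from $\beta_d$ to $\beta_{d+1}$ with $\mu=1$. These strings avoid $\mathcal E$ as soon as $\beta_d^2=\psi_d$. □

**5. A Meromorphic Function.** In this section we follow the paths $W_d$ with a single one-sided string. Two strings are *asymptotic* if the differences of their entries tend to zero as $j\to+\infty$.

LEMMA 5.1. *Let $w$ be one-sided and asymptotic to $W_d(0)$. For all large $n$ there are one-sided strings $w_n$, asymptotic to $W_d(1)$, with the following properties.*

*(a) $w_n\to w$. If $k_n\to\infty$, then every subsequence of $w_n^{[k_n]}$ has a further subsequence converging to a shift of some $W_d(\tau)$.*

*(b) The functions $f_w$ and $f_{w_n}$ are meromorphic in $|z|>3\beta_d$. There $f_{w_n}\to f_w$ locally uniformly in the chordal metric.*

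*Proof.* By Lemma 3.2 and (P2), for large real $t$ the strings $Y(\tau)=\Phi_tW_d(\tau)$ are defined and satisfy

$$|a_j|<\beta_d/2,\qquad|b_j|<(5\beta_d/4)^2. \tag{15}$$

Choose such a $t$ outside the countable set where $\Phi_tw$ is undefined. By (P1), $y=\Phi_tw$ is asymptotic to $Y(0)$, and in particular is bounded.

Let $y_n$ have the entries of $y$ at indices $j<n$, and those of $Y(\min(1,j/n-1))$ at indices $j\ge n$. These one-sided strings are uniformly bounded. Every sequence of shifts $y_n^{[k_n]}$, with $k_n\ge0$ and $n\to\infty$, has a convergent subsequence. The limit is a shift of $y$ if $k_n$ is bounded, and a shift of some $Y(\tau)$ if $k_n\to\infty$. On all these limits $\Phi_{-t}$ is defined. By (P1), $w_n=\Phi_{-t}y_n$ is defined for large $n$, is asymptotic to $W_d(1)$, and satisfies (a).

Fix $j\ge1$ from which on $y$ satisfies (15). For $n>j$, the same holds for $y_n$. The tail of each matrix has the same continued fraction as the symmetric matrix with off-diagonal entries $\sqrt{b_i}$, whose norm is at most $3\beta_d$. Hence the functions $m^+$ of $y_n^{[j]}$ are holomorphic and locally bounded in $|z|>3\beta_d$, and converge there to that of $y^{[j]}$. By (3),

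$$f_{y_n}=\frac{P_j-m^+P_{j-1}}{Q_j-m^+Q_{j-1}},$$

and similarly for $f_y$. Numerator and denominator have no common zero, so $f_{y_n}\to f_y$ chordally.

By (P3), $f_{w_n}=(e^{-tz}f_{y_n}-E_n)/e_n$, where $E_n$ is entire and $e_n$ is constant. Both are given by Cauchy integrals over large circles. They therefore converge to the corresponding quantities for $y$, and $\lim e_n\ne0$. This proves (b). □

THEOREM 5.2. *Let $\mathcal E$ be exceptional and $\lambda>0$. There is a one-sided string $w$, with $\|w\|_\infty\le5$, such that $f_w$ is meromorphic in $\mathbb C\setminus\{0\}$ and holomorphic in $|z|\ge\lambda$, and $w^{[k]}\notin\mathcal E$ for all large $k$.*

*Proof.* Apply Theorem 4.3 with $4\beta_0\le\lambda$. Let $w^0$ be the one-sided string with $a_j=0$ and $b_j=-\beta_0^2$ for $j\ge1$. Its function is holomorphic and bounded in $|z|\ge4\beta_0$. Obtain $w^{d+1}$ from $w^d$ by Lemma 5.1, with $n$ large. By part (a), we can maintain $\|w^d\|_\infty<5$.

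Let the paths avoid $\mathcal E$ for $d\ge d_0$. Since $w^{d_0}$ is asymptotic to $W_{d_0}(0)$, its shifts by $k\ge k_0$ lie outside $\mathcal E$ for some $k_0$. By part (a) and the closedness of $\mathcal E$, this property passes to each later $w^d$, with the same $k_0$, if $n$ is large.

Thus all $w^d$ with $d\ge d_0$ satisfy the countably many open conditions $b_k\ne0$ for $k\ge1$ and $w^{[k]}\notin\mathcal E$ for $k\ge k_0$. At stage $d\ge d_0$, take a closed ball about $w^d$ of radius at most $2^{-d}$, inside the interior of the preceding ball, on which the first $d$ conditions hold. Choose $w^{d+1}$ in its interior. The strings converge to a one-sided string $w$ satisfying all the conditions.

By part (b), we may also require that $f_{w^{d+1}}$ and $f_{w^d}$ differ chordally by at most $2^{-d}\eta$ on $|z|\ge4\beta_d$. Near infinity this follows from the bound on the entries. The functions then converge to a meromorphic continuation of $f_w$ to $\mathbb C\setminus\{0\}$. For small $\eta$, the limit is bounded on $|z|\ge4\beta_0$. □

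**6. Spurious Poles at Every Large Index.** Theorem 5.2 can keep the ratios $Q_{j-1}/Q_j$ out of a given normal family. A ratio without poles, however, is only known to omit one value, and normality requires three. In this section we transform the function so that the absence of poles supplies three omitted values.

Fix $0<\epsilon<1/2$, and let $U=\{|z-1|<\epsilon\}$. Choose a prime $D$ so large that every $\zeta$ with $1\le|\zeta|\le12$ has three distinct $D$th roots in $U$. Let $\Omega$ be the compact set of polynomials

$$\omega(z)=\prod_{l=1}^D(z-y_l),\qquad|y_l^D-20l|\le1.$$

For a one-sided string $w$ and $\omega\in\Omega$, put

$$F_{w,\omega}(z)=\omega(z)f_w(z^D)-1.$$

This function vanishes at infinity. A *Padé denominator of order $k$* of such a function $F$ is a nonzero polynomial $q$, of degree at most $k$, with $qF-p=O(z^{-k-1})$ for some polynomial $p$.

Consider all shifts $w^{[j]}$, $j\ge1$, of one-sided strings with $\|w\|_\infty\le5$, such that for some $\omega\in\Omega$ and $0\le r<D$ the function $F_{w,\omega}$ has a Padé denominator of order $Dj+r$ without zeros in $U$. Let $\mathcal E$ be the closure of this set.

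LEMMA 6.1. *The set $\mathcal E$ is exceptional.*

*Proof.* Take one of the shifts just described, with denominator $q$, and write $\zeta=z^D$. There is a polynomial $p_1$ with $\omega qf_w(\zeta)-p_1=O(z^{-Dj-r-1})$. Since $P_jQ_{j-1}-P_{j-1}Q_j$ is a nonzero constant, there are polynomials $X(z),Y(z)$, not both zero, with

$$\omega q=XQ_j(\zeta)+YQ_{j-1}(\zeta),\qquad p_1=XP_j(\zeta)+YP_{j-1}(\zeta).$$

By (3),

$$\ell:=X+Ym^-(\zeta)=\frac{\omega q}{Q_j(\zeta)}=O(z^{r+D}),\qquad Z:=Xm^+(\zeta)+Y=O(z^{-r-1}).$$

Solving for $X$ and $Y$, with $m^\pm=O(z^{-D})$, gives $\deg X\le r+D$ and $\deg Y\le r$. Also $Q_j$ has no zeros in $|\zeta|>11$. Hence

$$\deg Y\le r<D,\qquad Z=O(z^{-r-1}),\qquad\ell(y_l)=0\quad(1\le l\le D). \tag{16}$$

Now let a sequence of such shifts converge to a periodic string with all $b_j\ne0$. Normalize the coefficient vectors of $(X,Y)$, and pass to a subsequence on which $r$ is fixed and $X,Y,y_l$ converge. The limits satisfy (16), with the functions $m^\pm$ of the periodic string.

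*The limit $X/Y$ is not a function of $z^D$.* If $Y=0$, then $X$ vanishes at the $D$ points $y_l$. Since $b_0\ne0$, the function $Z=Xm^+$ does not tend to zero, contrary to (16). Thus $Y\ne0$.

Suppose $X/Y=\phi(\zeta)$ with $\phi$ rational. A finite pole of $\phi$ would give $Y$ at least $D$ zeros, counted with multiplicity, so $\phi$ is a polynomial. Since $Z=Y(1+\phi m^+)$ tends to zero, $\phi=(e-\zeta)/b_0$ for a constant $e$. Thus

$$\ell=\frac Y{b_0}\bigl(e-\zeta+b_0m^-(\zeta)\bigr),\qquad Z=Y\Bigl(\frac{e-a_0}\zeta+O(\zeta^{-2})\Bigr).$$

At the points $\zeta=y_l^D$ we have $|b_0m^-|\le5/8$. So the factor $e-\zeta+b_0m^-$ vanishes at no more than one of them, and only if $|e|>18$. The polynomial $Y$ must vanish at the remaining $y_l$. It follows that $\deg Y=r=D-1$ and $|e|>18$. But now $Z=O(z^{-D})$ forces $e=a_0$, whereas $|a_0|\le5$. This is a contradiction.

Since $D$ is prime, $X/Y$ is therefore invariant under no nontrivial rotation by a $D$th root of unity. Consequently, for $\zeta$ outside a finite set $E$, the numbers

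$$d_{ik}=X(z_i)Y(z_k)-X(z_k)Y(z_i)$$

are nonzero for any two distinct $D$th roots $z_i,z_k$ of $\zeta$.

*The functions $m^-$ of the sequence are normal in $\{|\zeta|>1\}\setminus E$.* This is clear for $|\zeta|>11$. Near any other point of this set, choose three branches $z_1,z_2,z_3$ of $\zeta^{1/D}$ with values in $U$. For each member of the sequence, the functions

$$Q_j(\zeta)\ell(z_i)=\omega(z_i)q(z_i)$$

are holomorphic and have no zeros near that point. Its determinants $d_{ik}$ also have no zeros there, once we are far enough along the sequence. Moreover,

$$d_{23}\ell(z_1)+d_{31}\ell(z_2)+d_{12}\ell(z_3)=0.$$

Hence $-d_{23}\ell(z_1)/(d_{12}\ell(z_3))$ omits $0$, $1$ and $\infty$, and these quotients are normal by Montel's theorem. Each is a Möbius transform of $m^-$, with coefficients converging to those of a nondegenerate transform. The normality of $m^-$ follows.

Thus the function $m^-$ of the periodic string continues meromorphically to $\{|\zeta|>1\}\setminus E$. By periodicity, $(1,m^-)^t$ is an eigenvector of the matrix $M$ in (P4), with eigenvalue $\chi=M_{11}+M_{12}m^-$. The discriminant equals $(2\chi-\operatorname{tr}M)^2$. It therefore has a single-valued square root in a punctured neighborhood of every point of $|\zeta|>1$, and cannot have a simple zero there. □

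THEOREM 6.2. *Let $\epsilon,\lambda\in(0,1/2)$. There is a function $F$, meromorphic in $\mathbb C\setminus\{0\}$, holomorphic in $|z|\ge\lambda$ and vanishing at infinity, with the following properties. All Hankel determinants of its coefficients at infinity are nonzero. For all large $k$, its Padé approximant $p_k/q_k$ has a pole in $|z-1|<\epsilon$.*

*Proof.* Apply Theorem 5.2 to $\mathcal E$, with radius $\lambda^D$. For every $\omega\in\Omega$, the function $F_{w,\omega}$ has the required analytic properties. By the definition of $\mathcal E$, all its Padé denominators of large order have a zero in $U$. When the Hankel determinants are nonzero, $p_k$ and $q_k$ are coprime, so these zeros are poles. It remains to choose $\omega$.

The Hankel determinant of order $k$ is a homogeneous polynomial in the coefficients $\omega_0,\dots,\omega_D$ of $\omega$. We show that it is not identically zero. Use the basis $z^iQ_l(z^D)$, where $0\le i<D$ and $Dl+i<k$, and replace $\omega(z)$ by $\omega(\eta z)$. The entries of the moment matrix become

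$$\eta^{D-1-i-i'}\sum_{v\ge0}\eta^{Dv}\,\omega_{D-1+Dv-i-i'}\,L(\zeta^vQ_lQ_{l'}),$$

where coefficients with indices outside $0,\dots,D$ are zero.

Remove the factor $\eta^{D-1-i-i'}$ by scaling rows and columns, and let $\eta\to0$. The limit is block diagonal. Its blocks are nonzero multiples of matrices $(\omega_{D-1-i-i'})_{0\le i,i'<r}$, with $1\le r\le D$. The determinant of such a matrix is a nonzero polynomial, as the choice $\omega=z^{D-r}$ shows. Hence the Hankel determinant is a nonzero polynomial as well.

The set $\Omega$ has nonempty interior among monic polynomials of degree $D$. Almost every $\omega$ in it therefore makes all the determinants nonzero. □

COROLLARY 6.3. *For every $0<\epsilon<1$ there is a function $g$, meromorphic in $\mathbb C$ and holomorphic in $|x|\le1$, whose diagonal Padé approximants $[k/k]$ at zero have a pole in $|x|<\epsilon$ for all large $k$. No subsequence of them converges uniformly to $g$ on $|x|\le\epsilon$.*

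*Proof.* Apply Theorem 6.2 with both parameters equal to $\lambda=\epsilon/2$, and put $g(x)=F(\lambda/x)$. Then $[k/k](x)=(p_k/q_k)(\lambda/x)$. □

**7. The Lanczos Process and the Inf-Sup Condition.** In this section we realize the function of Theorem 6.2 by a compact operator. We use the standard correspondence [10] for the function

$$G(z)=\langle(z-K)^{-1}r_0,r_0\rangle.$$

The Lanczos process for (1) runs indefinitely without breakdown exactly when all Hankel determinants of $G$ are nonzero. In that case the characteristic polynomial of $I-T_k$ is the monic Padé denominator of $G$ of order $k$.

THEOREM 7.1. *For every $0<\epsilon<1/2$ there are a complex Hilbert space, a compact operator $K$ with $\|K\|<\epsilon$, and a vector $r_0$ with the following properties. The Lanczos process for $A=I-K$, with both starting vectors equal to $r_0$, never breaks down, and every $T_k$ is nonsingular. For all large $k$, the matrix $T_k$ has an eigenvalue of modulus less than $\epsilon$.*

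*Proof.* Put $\epsilon'=\epsilon/3$. As a function of $y\in\mathbb C$, the mean of

$$\log\frac{\bigl|\tau-|1-y|\bigr|}{1+|y|}$$

over $\epsilon'\le\tau\le2\epsilon'$ is continuous and tends to zero at infinity. So it is bounded below by a constant $-C$. Choose $0<\lambda<\epsilon'$ with $2\lambda<e^{-C}$, and take $F$ from Theorem 6.2 with parameters $\epsilon',\lambda$.

Put $\lambda_i=2^{-i}\lambda$. For $i\ge1$, choose a rational function $S_i$, vanishing at infinity, with $|F-S_i|\le2^{-i}$ on $|z|\ge\lambda_i$. It suffices to take the principal parts of $F$ in this region and a long Laurent sum of the remainder. Put $F_0=S_1$ and $F_i=S_{i+1}-S_i$. Then $F=\sum F_i$. Each $F_i$ is holomorphic in $|z|\ge\lambda_i$, and its suprema there are summable in $i$.

Write $F_i=\sum_mc_{im}z^{-m-1}$. By Parseval's identity, the vector $u_i=(c_{im}\lambda_i^{-m})_m\in\ell^2$ has norm at most $\lambda_i\sup|F_i|$. Its backward shifts span a finite-dimensional space, because $F_i$ is rational. Let $K_i$ be $\lambda_i$ times the backward shift on this space, and let $v_i$ be the projection of the first coordinate vector onto it. Then $c_{im}=\langle K_i^mu_i,v_i\rangle$.

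Omit any zero summands, rescale so that $\|u_i\|=\|v_i\|$, and take direct sums. We obtain a compact operator $K'$ and vectors $u,v$ with

$$\|K'\|\le\lambda,\qquad F(z)=\langle(z-K')^{-1}u,v\rangle.$$

Now put

$$K=\begin{pmatrix}0&\eta v^*\\ \eta u&K'\end{pmatrix},\qquad r_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

Choose $\eta>0$ so small that $\|K\|<\epsilon$ and $z-\eta^2F(z)\ne0$ on $|z-1|\le2\epsilon'$. Then $G=1/(z-\eta^2F)$. Its continued fraction is that of $F$ with one level added. So its Hankel determinants are nonzero and, with $q_k$ monic, its denominator of order $k+1$ is

$$zq_k-\eta^2p_k=(z-\eta^2F)q_k+\eta^2(q_kF-p_k). \tag{17}$$

Let $\mu_k=\prod(1+|y|)$, taken over the zeros $y$ of $q_k$. By the choice of $C$, there is $\tau\in[\epsilon',2\epsilon']$ such that

$$|q_k(z)|\ge e^{-Ck}\mu_k\qquad\text{on }|z-1|=\tau.$$

On the other hand, $q_kF-p_k=O(z^{-k-1})$. Cauchy's estimates for $q_kF$ on $|z|=\lambda$ give

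$$|q_kF-p_k|\le C'(2\lambda)^k\mu_k\qquad\text{for }|z|\ge1/2.$$

For large $k$, Rouché's theorem shows that (17) has as many zeros in $|z-1|<\tau$ as $q_k$ has, and hence at least one. Thus $T_{k+1}$ has an eigenvalue of modulus less than $2\epsilon'$.

Finally, replacing $K$ by $e^{i\phi}K$ rotates all these countably many zeros. A small generic $\phi$ makes every $T_k$ nonsingular and keeps the eigenvalue just found below $\epsilon$ in modulus. □

COROLLARY 7.2. *For the problem of Theorem 7.1, the constants (2) have the following properties.*

*(a) For any norms satisfying $|\langle v,w\rangle|\le C_0|||v|||_r|||w|||_\ell$, we have $\delta_k\le C_0\epsilon$ for all large $k$.*

*(b) If both norms are the Hilbert norm, then $\delta_k\to0$.*

*Proof.* Let $\theta_k$ be the small eigenvalue of $T_k$, and let $v_k\in\mathcal V_k$ be a corresponding Ritz vector of unit Hilbert norm. Then

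$$\langle Av_k,w\rangle=\theta_k\langle v_k,w\rangle\qquad(w\in\mathcal W_k),$$

which proves (a).

For (b), start with any subsequence and pass to a further one on which $v_k\to v$ weakly and $1-\theta_k\to z$. Then $|z|>\|K\|$. The orthogonal complement $\mathcal N$ of $\bigcup_k\mathcal W_k$ is invariant under $K$, and hence under $(K-z)^{-1}$. Since $(K-z)v\in\mathcal N$, both $v$ and $Kv$ lie in $\mathcal N$. Therefore

$$\langle Av_k,w\rangle=\frac{\theta_k}{1-\theta_k}\langle K(v_k-v),w\rangle\qquad(w\in\mathcal W_k).$$

Compactness gives $K(v_k-v)\to0$ in norm, and (b) follows. □

Part (a) shows the cost of changing the norms. Any norms that give $\delta_k=1$ on infinitely many steps must give the identity form a norm of at least $1/\epsilon$, although $\|A-I\|<\epsilon$.

The construction uses complex modulations, and the joining step in section 5 allows poles to remain near the origin. We do not know whether $K$ can be taken real, or whether $g$ in Corollary 6.3 can be taken entire.
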